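\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{[\![#1]\!]}
\title{A Short Convergence Proof for Doubly Smoothed Federated Stochastic Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Yu, Lu and Gao recently stated a convergence bound for FedDS-BVRFO, a first-order method for federated bilevel problems whose lower level satisfies the Polyak--\L{}ojasiewicz (PL) condition. Their argument takes fifteen lemmas. We derive the bound from two short lemmas, with the same learning rates and the same dependence on the condition number. Our potential function contains no Moreau envelope, dual function or solution map.

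A correction to the statement is unavoidable. We show that the bound is false for the algorithm as printed, whose gradient estimator ignores the move the iterates make when they are averaged. We prove it after a repair of the communication step that at most doubles the sample and communication costs. We also take the smoothing parameters to be at least twice the smoothness constant, and show that some such margin is necessary.
\end{abstract}

\section{Introduction}
In federated stochastic bilevel optimization, $K$ workers hold losses $f^{(k)}$ and $g^{(k)}$, accessible through samples, and jointly solve
\begin{align}\label{eq:problem}
\min_x f(x,y^*(x))\quad \text{s.t.}\quad y^*(x)\in\arg\min_y g(x,y),
\end{align}
where $f=\frac1K\sum_kf^{(k)}$ and $g=\frac1K\sum_kg^{(k)}$. The method FedDS-BVRFO of Zhang, Yu, Lu and Gao~\cite{source} combines a penalty reformulation, primal and dual smoothing, variance reduction and periodic averaging. Their main result \cite[Theorem 4.8]{source} bounds the average squared gradient of the penalized objective. For accuracy $\epsilon$ and condition number $\kappa$, it leads to $O(\kappa^{15/2}/(K\epsilon^5))$ iterations and $O(\kappa^4/\epsilon^3)$ communication rounds.

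Two things make their argument long. The potential is built from nested optimization problems, whose solutions must be compared from one iteration to the next. In addition, six gradient estimators are tracked separately, each with its own consensus error. We therefore ask:

\textbf{Can the bound be proved directly from gradients at the iterates?}

It can, once the statement is corrected. Table~\ref{tab} compares the two arguments.

\begin{table}[ht]
\centering\small
\caption{The two analyses.}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & Lemmas & Solution maps & Terms in potential & Estimators\\
\midrule
Zhang et al.~\cite{source} & 15 & yes & 9 & 6\\
This paper & 2 & no & 3 & 1\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item \textbf{A simpler proof.} Our potential evaluates the primal function at the smoothing center and adds a squared gradient norm. When the center moves, the cross terms from these two parts cancel exactly. Sampling and communication errors are bounded outside the potential, by triangle inequalities in one norm. The whole proof is in Appendices~\ref{app:sketch}--\ref{app:proof}.
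\item \textbf{A necessary correction.} We do not prove the theorem exactly as printed, because it is false (Section~\ref{sec:counter}). We prove its bound when the iterates are averaged \emph{before} the estimator is updated, that one update uses a batch no larger than the communication period, and the smoothing parameters are at least twice the smoothness constant. For the printed algorithm we prove a weaker bound (Proposition~\ref{prop:printed}).
\end{itemize}

\section{Related Work}
\subsection{Federated and Stochastic Bilevel Optimization}
First-order penalty methods were developed in \cite{kwon23} and extended to nonconvex lower levels in \cite{kwon24,chen24}. A federated version appears in \cite{zhangfed}. The estimator used here is STORM~\cite{storm}, which was combined with local steps in \cite{stem}.

Neither ingredient of our repair is new. Qin et al.~\cite{qin} average the iterates before the STORM update, in an analysis with a fixed communication period. Patel et al.~\cite{patel} update a server-side STORM estimator with one minibatch per round. The bias in our first counterexample is akin to the known bias of federated averaging~\cite{mangold}.

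\subsection{Smoothed Techniques}
Smoothed gradient descent ascent is due to Zhang, Xiao, Sun and Luo~\cite{zhang20}. For a smoothed objective $F$, they use the potential $F-2\min F+2\min\max F$. Versions of it underlie the PL analysis of Yang et al.~\cite{yang22}, the doubly smoothed method of Zheng et al.~\cite{zheng}, the federated method of Shen et al.~\cite{shen}, the streamlined treatment of Li et al.~\cite{li26}, and \cite{source}. These are the closest earlier analyses.

Squared partial gradients have appeared in potentials for other minimax methods \cite{hu,ma}. In particular, Rankawat et al.~\cite{rankawat} substitute them for best-response values under a two-sided PL condition. Weak convexity of the primal function is also a standard tool~\cite{lin}. To our knowledge, the potential \eqref{eq:V} and its cancellation are new.

\section{Method}
\subsection{Doubly Smoothed Bilevel Objective}
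We use the objects of \cite{source} in stacked notation. The variables are $X=(x,y)$ and $\omega=(X,z)$. Their smoothing centers are $P=(p,q)$ and $\pi=(P,r)$. For a penalty parameter $\rho>0$, problem \eqref{eq:problem} is replaced by $\min_X\max_zf_\rho$, where
\[
\phi(\omega):=\rho f_\rho(\omega)=\rho f(x,y)+g(x,y)-g(x,z).
\]
The primal function is $\Phi(X)=\sup_z\phi(X,z)$, and the doubly smoothed objective is
\[
F(\omega;\pi)=\phi(\omega)+\frac{\gamma_1}{2}\|X-P\|^2-\frac{\gamma_2}{2}\|z-r\|^2 .
\]
Let $A=(\nabla_X\phi,-\nabla_z\phi)$, and let $A^{(k)}$ be the same field for worker $k$.

\subsection{The Algorithm}
Collect the parameters in block-diagonal matrices:
\begin{align*}
S&=\eta\,\mathrm{diag}(\alpha_x,\alpha_y,\alpha_z), & N&=\eta\,\mathrm{diag}(\alpha_p,\alpha_q,\alpha_r),\\
\Theta&=\eta^2\mathrm{diag}(\beta_x,\beta_y,\beta_z), & \Gamma&=\mathrm{diag}(\gamma_1,\gamma_1,\gamma_2).
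\end{align*}
The operator $\mathcal A_t$ averages over workers if $\tau\mid t$, and does nothing otherwise. The field $A_t^{(k)}$ is the estimate of $A^{(k)}$ from a fresh batch of $n_t$ samples. Here $n_0=B$, $n_t=n$ at positive multiples of $\tau$, and $n_t=1$ otherwise. A bar denotes the average over workers.

\begin{algorithm}[ht]
\caption{FedDS-BVRFO with repaired communication}\label{alg}
\begin{algorithmic}[1]
\STATE $\omega_0^{(k)}=\pi_0^{(k)}=\omega_0$,\quad $m_0^{(k)}=\mathcal A_0[A_0^{(k)}(\omega_0)]$
\FOR{$t=1,\dots,T$}
\STATE $d_{t-1}^{(k)}=m_{t-1}^{(k)}+\Gamma(\omega_{t-1}^{(k)}-\pi_{t-1}^{(k)})$
\STATE $\hat\omega_t^{(k)}=\omega_{t-1}^{(k)}-Sd_{t-1}^{(k)}$,\quad $\omega_t^{(k)}=\mathcal A_t[\hat\omega_t^{(k)}]$
\STATE $\pi_t^{(k)}=\mathcal A_t[\pi_{t-1}^{(k)}+N(\omega_t^{(k)}-\pi_{t-1}^{(k)})]$
\STATE $m_t^{(k)}=\mathcal A_t\big[(I-\Theta)\big(m_{t-1}^{(k)}-A_t^{(k)}(\omega_{t-1}^{(k)})\big)+A_t^{(k)}(\omega_t^{(k)})\big]$
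\ENDFOR
\end{algorithmic}
\end{algorithm}

The direction $d$ is the triple $(u,v,w)$ of \cite{source}. Indeed, the STORM recursion is linear and reproduces the noiseless smoothing terms exactly, so the six estimators there can be merged.

The \emph{printed algorithm} of \cite{source} differs from Algorithm~\ref{alg} only at communication steps: it has $n=1$, and the last term of line 6 is $A_t^{(k)}(\hat\omega_t^{(k)})$. It thus adds a gradient at $\hat\omega_t^{(k)}$ and, one step later, subtracts a gradient at the different point $\bar\omega_t$. Lemmas E.1, E.3 and E.4 of \cite{source} do not distinguish these two points.

\section{Theoretical Analysis}
\subsection{Assumptions}
\begin{assumption}\label{as:smooth}
Samples are independent. The stochastic gradients of $f^{(k)}$ and $g^{(k)}$ are unbiased, have variance at most $\sigma^2$, and are Lipschitz in mean square with constants $L_f$ and $L_g$. Also $\|\nabla_2f^{(k)}\|\le C_f$.
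\end{assumption}
\begin{assumption}\label{as:pl}
With $g^*(x)=\min_yg(x,y)$, we have $\|\nabla_2g(x,y)\|^2\ge2\mu(g(x,y)-g^*(x))$. Moreover $\Phi\ge\rho f_*$ for a constant $f_*$.
\end{assumption}
\begin{assumption}\label{as:het}
Both $\frac1K\sum_k\|\nabla f^{(k)}-\nabla f\|^2$ and $\frac1K\sum_k\|\nabla g^{(k)}-\nabla g\|^2$ are at most $\delta^2$ everywhere.
\end{assumption}

These assumptions come from \cite{source}. There the PL inequality is imposed on $\rho f+g$, with $\rho$ arbitrarily small, and letting $\rho\to0$ gives it for $g$. The lower bound on $\Phi$ is used there tacitly. We do not need Lipschitz Hessians. Write $L=\rho L_f+2L_g$ and $\kappa=\ell/\mu\ge1$, where $\ell\ge\max\{C_f,L_f,L_g\}$.

\subsection{Convergence Rate}
Put $s_i=\gamma_i-L$. The learning rates are exactly those of \cite{source}: $\alpha_y=\alpha_x$, $\alpha_z=c_z\alpha_x$, $\alpha_p=\alpha_q=c_p\alpha_x$ and $\alpha_r=c_r\alpha_x$, where
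\begin{equation}\label{eq:ratios}
\begin{gathered}
c_z=\frac{s_1^2}{72L_g^2},\qquad c_r=\frac{s_1^4s_2^4}{72\cdot24\cdot640\,\gamma_1\gamma_2^2L_g^4},\\
c_p=\frac{s_1^4s_2^2\mu}{72\cdot768\,\gamma_1L_g^2(5L_g^2\mu+16\gamma_2^2s_1)}.
\end{gathered}
\end{equation}
From the list of upper bounds on $\alpha_x$ in \cite[Appendix F]{source}, we keep only the following consequences, in which $\beta_{xy}=\min\{\beta_x,\beta_y\}$:
\begin{align}
\alpha_x&\le\min\Big\{\frac{1}{8\gamma_1},\frac1{48c_z\gamma_2},\frac1{48c_p}\Big\},\label{eq:c1}\\
\tau\eta\alpha_x&\le\frac1{24}\min\Big\{\frac1{\sqrt3L},\frac1{\sqrt{2c_z}L_g},\frac1{c_zL_g}\Big\},\label{eq:c2}\\
\frac{\alpha_x}{\sqrt K}&\le\min\Big\{\frac{\sqrt{\beta_{xy}}}{48L},\frac{\sqrt{\beta_{xy}}}{16\sqrt{6c_z}L_g},\frac{\sqrt{\beta_z}}{48\sqrt{c_z}L_g},\frac{\sqrt{\beta_z}}{48c_zL_g}\Big\}.\label{eq:c3}
\end{align}
As is implicit in \cite{source}, $\rho$, $\eta$ and the diagonal entries of $N$ and $\Theta$ lie in $(0,1]$, and $\beta_x,\beta_y,\beta_z$ have a common order $\beta$. Constants in $O(\cdot)$ may depend on $L_f,L_g,\sigma,\delta$, on $\gamma_i/L$ and on the ratios of the $\beta$'s, but not on $\mu$. Finally, set
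\begin{align*}
\Lambda^2&=\alpha_x^2\eta^2\big(L^2+c_zL_g^2+c_z\max\{1,c_z\}L_g^2\big),\\
\Delta_0&=\big(\Phi(X_0)-\rho f_*\big)+\big(g(x_0,z_0)-g^*(x_0)\big)+\|\nabla_X\phi(\omega_0)\|^2/L .
\end{align*}

\begin{theorem}\label{thm}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:het} and \eqref{eq:ratios}--\eqref{eq:c3} hold, and that $2L\le\gamma_i=O(L)$ for $i=1,2$. Let $n\ge256\tau^3\Lambda^2$; the choice $n=\tau$ always qualifies. Then Algorithm~\ref{alg} satisfies
\begin{align}\label{eq:main}
&\frac1T\sum_{t=0}^{T-1}\E\Big[\|\nabla_xf_\rho(\bar\omega_t)\|^2+\|\nabla_yf_\rho(\bar\omega_t)\|^2+\kappa\|\nabla_zf_\rho(\bar\omega_t)\|^2\Big]\notag\\
&\quad\le O\Big(\frac{\kappa\Delta_0}{\alpha_x\eta\rho^2T}+\frac{\kappa}{\beta\eta^2\rho^2BKT}+\frac{\kappa\beta\eta^2}{\rho^2K}+\frac{\kappa\tau^4\alpha_x^2\beta^2\eta^6}{\rho^2}\Big).
\end{align}
If $y_0$ and $z_0$ lie within $\epsilon_0$ of minimizers $y_\rho$ of $(\rho f+g)(x_0,\cdot)$ and $z_*$ of $g(x_0,\cdot)$, respectively, then $\Delta_0=O(\rho+\epsilon_0^2+\rho^2\kappa^2)$. This last constant also depends on $f(x_0,z_*)-f_*$ and $\|\nabla_1f(X_0)\|$.
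\end{theorem}

The proof in \cite{source} likewise reaches an initial gap divided by $\rho^2$, and then invokes this warm start with $\epsilon_0=O(\epsilon)$ and $\rho\asymp\epsilon/\kappa^3$. For $\epsilon\le\kappa^{-3}$, these choices give $\Delta_0=O(\rho)$. The first term of \eqref{eq:main} is then $O(\kappa/(\alpha_x\eta\rho T))$, and \eqref{eq:main} is the bound of \cite[Theorem 4.8]{source} without its additional term $\kappa\tau^2\beta\eta^4\alpha_x^2/(\rho^2K)$.

\begin{corollary}\label{cor}
In Theorem~\ref{thm}, let $\Delta_0=O(\rho)$, let $\alpha_x$ be a small constant, and take
\begin{gather*}
\rho\asymp\frac{\epsilon}{\kappa^3},\qquad\beta\asymp\frac1K,\qquad\eta\asymp\frac{K\epsilon^2}{\kappa^{7/2}},\qquad n=\tau\asymp\frac1\eta,\\
B\asymp\frac{\kappa^{13/2}}{K\epsilon^3},\qquad T\asymp\frac{\kappa^{15/2}}{K\epsilon^5}.
\end{gather*}
By substitution, every term of \eqref{eq:main} is $O(\epsilon^2)$. Each worker draws at most $B+2T$ samples and communicates $O(\kappa^4/\epsilon^3)$ times.
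\end{corollary}

\begin{remark}
\textbf{(Cost of the repair.)} A round has two exchanges instead of one, and fewer than $2\tau$ samples instead of $\tau$. When $16\tau^{3/2}\Lambda\le1$, the batch size $n=1$ is allowed.
\end{remark}

For the printed algorithm, the same proof gives the following.

\begin{proposition}\label{prop:printed}
Keep the hypotheses of Theorem~\ref{thm}, except the one on $n$. The printed algorithm satisfies \eqref{eq:main} if $\tau=1$ or $K=1$. For general $\tau$ and $K$, it satisfies \eqref{eq:main} with the extra term $O(\kappa\tau^2\alpha_x^2\eta^2/\rho^2)$, provided that the diagonal entries of $\Theta$ lie in $[10^3\tau\Lambda^2,\,1/\tau]$.
\end{proposition}

\section{Counterexamples}\label{sec:counter}
This section justifies the changes to the statement. It is not used in the proof of Theorem~\ref{thm}.

\begin{proposition}
The bound of \cite[Theorem 4.8]{source} fails
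\begin{enumerate}
\item[(a)] for the printed algorithm, even with identical workers and $\tau=2$;
\item[(b)] for Algorithm~\ref{alg} with $n=1$ and $\tau\asymp1/\eta$;
\item[(c)] for $K=\tau=1$ and exact gradients, if $\gamma_2/L>1$ is close enough to $1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Throughout, $f=0$, $\rho$ is fixed, $\beta_x=\beta_y=\beta_z=1/K$, and $\alpha_x$ is a small constant. We take $\gamma_1=2L$, and $\gamma_2=2L$ in (a) and (b). The lower levels are strongly convex with Lipschitz Hessians. The start is $x_0=y_0=0$ with a fixed $z_0\ne0$, which may be as close to the minimizer $0$ as a warm start requires. So the hypotheses of \cite{source} hold. Write $b=\alpha_z\eta$, $\nu=\alpha_r\eta$ and $\theta=\eta^2/K$, and let $\zeta$ be a uniform random sign. In (a) and (b) the $z$-iteration is autonomous, and $m$ denotes its estimator.

\emph{(a)} Let every worker have the stochastic gradient
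\[
\nabla_2g(x,y;\zeta)=\psi(y)+\zeta\sin y,\qquad\psi(y)=y+\log\tfrac{1+e^y}{2},
\]
with $g$ independent of $x$. The function $\psi$ is strictly convex, $\psi(0)=0$, and $1\le\psi'\le2$. Fix a small $\eta$ and $z_0\in(0,1)$, and let $T=K\to\infty$. The claimed bound is $O(1/K)$.

Since $\tau=2$, all workers store the same $z_t$ at every step. The error $\varepsilon_t=\bar m_t-\psi(z_t)$ satisfies $\E\varepsilon_0=0$ and
\[
\E\varepsilon_t=(1-\theta)\E\varepsilon_{t-1}+\E I_t,\qquad I_t=\frac1K\sum_k\psi(\hat z_t^{(k)})-\psi(z_t).
\]
By Jensen's inequality, $I_t\ge0$. At the first communication,
\[
\hat z_2^{(k)}-z_2=-b(\zeta_1^{(k)}-\bar\zeta_1)\big(\sin z_1-(1-\theta)\sin z_0\big).
\]
In probability, $z_1\to z_0-b\psi(z_0)\in(0,z_0)$ and $z_2$ tends to a constant. By strict convexity, $I_2$ tends to a positive constant. Hence $\E\varepsilon_t\ge c>0$ for $2\le t<T$ and all large $K$.

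On the other hand, $\bar m_t=(z_t-z_{t+1})/b-\gamma_2(z_t-r_t)$. Here $r$ is an exponential moving average of $z$, and $|z_t|\le|\psi(z_t)|$. Therefore $\sum_{t<T-1}\varepsilon_t^2\le C\sum_{t<T}\psi(z_t)^2$, with $C$ independent of $K$. Thus $\frac1T\sum_t\E\psi(z_t)^2$ does not tend to zero.

\emph{(b)} Take two workers, $y=(y',y'')\in\mathbb R^2$, $z_0=(z_0',0)$ with $z_0'\in(0,1)$, and
\[
g^\pm(x,y;\zeta)=\tfrac12\|y\|^2\pm\tfrac12\cos y'+\zeta\sin y'\sin y''.
\]
Let $\eta\to0$ with $T=B=\lfloor\eta^{-2}\rfloor$ and $\tau=\lfloor c/\eta\rfloor$, for a small fixed $c$. The claimed bound is $O(\eta)$.

In the first round, the noise accumulated by each estimator has variance $O(\tau\eta^2)\to0$. By Gronwall's inequality, $z^\pm_{\tau-1}\to(Z^\pm(c),0)$ in probability, where $Z^\pm$ solves
\[
\dot Z=-\alpha_z\big(Z\mp\tfrac12(\sin Z-\sin z_0')+\gamma_2(Z-Y)\big),\qquad\dot Y=\alpha_r(Z-Y),
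\]
with $Z(0)=Y(0)=z_0'$. Since $\ddot Z^+(0)\ne\ddot Z^-(0)$, the values $Z^\pm(c)$ are distinct points of $(0,1)$ for small $c$.

In the second coordinate, $\bar m_t''=\bar z_t''+\sum_{j\le t}(1-\theta)^{t-j}\iota_j$ for martingale differences $\iota_j$. In particular,
\[
\iota_\tau=\tfrac12\sum_\pm\zeta_\tau^\pm\big(\sin\bar z_\tau'\cos\bar z_\tau''-(1-\theta)\sin z_{\tau-1}^{\prime\pm}\cos z_{\tau-1}^{\prime\prime\pm}\big),
\]
so $\liminf\E\iota_\tau^2>0$. By linearity, $\bar z_t''=\sum_{j\le t}h_{t-j}\iota_j$, where $h_0=k_0=0$ and
\[
h_{t+1}=h_t-b\big(h_t+(1-\theta)^t+\gamma_2(h_t-k_t)\big),\qquad k_{t+1}=k_t+\nu(h_{t+1}-k_t).
\]
Both updates are convex combinations, so $|h_t|,|k_t|\le1$. Summing them gives $\sum_{t<M}(h_t+(1-\theta)^t)=O(1/\eta)$ for $M=T-\tau$. As $\sum_{t<M}(1-\theta)^t\ge M/2$, Cauchy--Schwarz gives $\sum_{t<M}h_t^2\ge(\frac14-o(1))T$. By orthogonality, $\E(\bar z_t'')^2\ge h_{t-\tau}^2\E\iota_\tau^2$ for $t\ge\tau$. So $\frac1T\sum_t\E\|\bar z_t\|^2$ does not tend to zero, and $\nabla_zf_\rho=-z/\rho$.

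\emph{(c)} Let $g=\frac12(y-x)^2$, $a=\alpha_x\eta$ and $\lambda=\alpha_p\eta$. If the bound held for all $T$, the gradients, and hence the iterates, would grow at most polynomially. Then $\mathsf x=\sum_tx_t\vartheta^{-t}$ and the analogous series $\mathsf y,\mathsf z$ would converge for every $\vartheta>1$. The updates give
\[
\mathsf P\mathsf x=\mathsf y-\mathsf z,\qquad\mathsf P\mathsf y=\mathsf x-\mathsf y,\qquad\mathsf Q\big(\mathsf z-\tfrac{z_0\vartheta}{\vartheta-1}\big)=\mathsf x-\mathsf z.
\]
Here $\mathsf P=(\vartheta-1)\big(\frac1a+\frac{\gamma_1(1-\lambda)}{\vartheta-1+\lambda}\big)$, and $\mathsf Q$ is the same expression in $b,\gamma_2,\nu$. Eliminating $\mathsf y$ and $\mathsf z$,
\[
\Big(\mathsf P-\frac1{1+\mathsf P}+\frac1{1+\mathsf Q}\Big)\mathsf x=-\frac{\mathsf Q}{1+\mathsf Q}\cdot\frac{z_0\vartheta}{\vartheta-1}\ne0 .
\]
The bracket vanishes at $\vartheta=1$, with derivative $2\mathsf P'(1)-\mathsf Q'(1)$. This is negative for small $s_2$, because \eqref{eq:ratios} gives $a\mathsf P'(1)\asymp s_2^{-2}$ and $a\mathsf Q'(1)\asymp s_2^{-4}$. The bracket tends to $+\infty$ with $\vartheta$, so it has a zero at some $\vartheta>1$, a contradiction.
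\end{proof}

\section{Conclusion}
With its communication step repaired, FedDS-BVRFO attains the rates announced in \cite{source}. The proof needs one deterministic descent lemma and one bound on the estimation error. We have not determined the smallest admissible ratio $\gamma_i/L$. Nor have we examined the translation between stationarity measures in \cite[Appendix G]{source}, which is separate from the main theorem.

\begin{thebibliography}{99}\small
\bibitem{source} X. Zhang, P. Yu, Z. Lu, H. Gao. Smoothed gradient method for nonconvex federated stochastic bilevel optimization. arXiv:2610.05290, 2026.
\bibitem{kwon23} J. Kwon, D. Kwon, S. Wright, R. Nowak. A fully first-order method for stochastic bilevel optimization. ICML, 2023.
\bibitem{kwon24} J. Kwon, D. Kwon, S. Wright, R. Nowak. On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. ICLR, 2024.
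\bibitem{chen24} L. Chen, J. Xu, J. Zhang. On finding small hyper-gradients in bilevel optimization: hardness results and improved analysis. COLT, 2024.
\bibitem{zhangfed} Y. Zhang, R. Dhaipule, C. C. Tan, H. Ling, H. Gao. Federated stochastic bilevel optimization with fully first-order gradients. arXiv:2609.16350.
\bibitem{storm} A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.
\bibitem{stem} P. Khanduri et al. STEM: a stochastic two-sided momentum algorithm achieving near-optimal sample and communication complexities for federated learning. NeurIPS, 2021.
\bibitem{qin} Z. Qin, Z. Zhang, Y. Liang, J. Liu. DisMUSE: an efficient distributed singular-spectrum-based optimization approach with theoretical convergence guarantee. arXiv:2611.10212, 2026.
\bibitem{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.
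\bibitem{mangold} P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, E. Moulines. Refined analysis of federated averaging and federated Richardson--Romberg. arXiv:2412.01389, 2024.
\bibitem{zhang20} J. Zhang, P. Xiao, R. Sun, Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. NeurIPS, 2020.
\bibitem{yang22} J. Yang, A. Orvieto, A. Lucchi, N. He. Faster single-loop algorithms for minimax optimization without strong concavity. AISTATS, 2022.
\bibitem{zheng} T. Zheng, L. Zhu, A. M.-C. So, J. Blanchet, J. Li. Universal gradient descent ascent method for nonconvex-nonconcave minimax optimization. NeurIPS, 2023.
\bibitem{shen} W. Shen, M. Huang, J. Zhang, C. Shen. Stochastic smoothed gradient descent ascent for federated minimax optimization. AISTATS, 2024.
\bibitem{li26} J. Li, M. Nagarajan, S. Pan, N. Zhang. Smoothing meets perturbation: unified and tight analysis for nonconvex-concave minimax optimization. arXiv:2602.14185, 2026.
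\bibitem{hu} X. Hu, K.-C. Toh, S. Wang, N. Xiao. A minimization approach for minimax optimization with coupled constraints. arXiv:2408.17213, 2024.
\bibitem{ma} B. Ma, N. Xiao, J. Zhang. A single-loop regularized Newton method for nonconvex-strongly-concave minimax optimization. arXiv:2606.07003, 2026.
\bibitem{rankawat} M. Rankawat, M. Muehlebach, S. Lacoste-Julien, D. Scieur. From Lyapunov analysis to algorithm design in two-sided PL minimax optimization. ICML, 2026. arXiv:2612.29762.
\bibitem{lin} T. Lin, C. Jin, M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.
\bibitem{karimi} H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. ECML PKDD, 2016.
\end{thebibliography}

\appendix
\section{Proof Sketch and Normalization}\label{app:sketch}
The averaged iterates perform smoothed descent ascent with a gradient error $e_t=\bar m_t-A(\bar\omega_t)$. Lemma~\ref{lem:smooth} shows that our potential tolerates an error of up to $1/18$ of the step. Lemma~\ref{lem:fed} shows that, in mean square, the error is at most $1/20$ of the step plus a noise term. Appendix~\ref{app:proof} combines the two.

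Subtract a constant from $f$ so that $f_*=0$. Put $a=\alpha_x\eta$, $b=\alpha_z\eta$, $\lambda=\alpha_p\eta$ and $\nu=\alpha_r\eta$. \emph{From now on we use the coordinates $X/\sqrt a$ and $z/\sqrt b$}, and likewise for the centers. The two blocks of every gradient and estimator are multiplied by $\sqrt a$ and $\sqrt b$. The matrix $S$ becomes $I$, and the smoothing parameters become $\gamma=a\gamma_1$ and $\gamma'=b\gamma_2$. Set
\[
l=aL,\qquad s=\gamma-l,\qquad\chi=\frac{\gamma\lambda}{sb\mu}.
\]
The hypotheses enter through four facts.

\paragraph{(N1)} The gradient $\nabla_X\phi$ is $l$-Lipschitz in $X$, and Lipschitz in $z$ with constant $\sqrt{ab}L_g=s/\sqrt{72}\le s/8$. Since $\gamma_1\ge2L$, we have $l\le s$ and $\gamma\le2s$. By \eqref{eq:c1}, $\gamma\le\frac18$ and $\gamma',\lambda\le\frac1{48}$. The PL inequality reads $\Phi(X)-\phi(\omega)\le\|\nabla_z\phi(\omega)\|^2/(2b\mu)$.

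\paragraph{(N2)} Inserting $\gamma_i\le2s_i$ and $L_g\le s_i/2$ in \eqref{eq:ratios} gives $\gamma/\lambda=\gamma_1/c_p=O(\kappa)$ and
\[
\chi\le\frac{s_2^2}{12288\,\gamma_2^2},\qquad
\frac{\gamma'}{\nu}=15360\,\frac{\gamma_2^2}{s_2^2}\cdot\frac{\gamma_1L_g}{s_1^2}\cdot\frac{\gamma_2L_g}{s_2^2}\le15360\,\frac{\gamma_2^2}{s_2^2}.
\]
Hence $\gamma'/\nu=O(1)$ and $\chi(200+\gamma'/\nu)\le1.27$.

\paragraph{(N3)} For one sample, the $X$- and $z$-blocks of $A_t^{(k)}$ are Lipschitz in mean square, with squared constants $\Lambda_1^2=a^2L^2+abL_g^2$ and $\Lambda_2^2=b\max\{a,b\}L_g^2$. These sum to $\Lambda^2$, so $\phi$ is $\Lambda$-smooth. By \eqref{eq:c2} and \eqref{eq:c3},
\begin{gather*}
\tau^2\Lambda^2\le\tfrac1{576}\big(\tfrac13+\tfrac12+1\big)\le16^{-2},\\
c_*^2:=\frac1{2K\eta^2}\Big(\frac{\Lambda_1^2}{\beta_{xy}}+\frac{\Lambda_2^2}{\beta_z}\Big)\le\tfrac12\big(\tfrac1{2304}+\tfrac1{1536}+\tfrac1{2304}\big)\le36^{-2}.
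\end{gather*}
The first inequality shows that $n=\tau$ is admissible.

\paragraph{(N4)} Let $\varsigma^2=9\max\{a,b\}(\sigma^2+\delta^2)$. At any fixed $\omega$, the one-sample variance of each worker is at most $\varsigma^2$, and so is $\frac1K\sum_k\E\|A_t^{(k)}(\omega)-A(\omega)\|^2$.

\section{Smoothed Lemma}
Define the potential
\begin{equation}\label{eq:V}
V(\omega,\pi)=\frac{3\gamma}{2s}\,\Phi(P)-F(\omega;\pi)+\frac3{4s}\,\|\nabla_XF(\omega;\pi)\|^2 .
\end{equation}

\begin{lemma}\label{lem:smooth}
The potential is nonnegative, and the following hold.
\begin{enumerate}
\item[(i)] If $\pi^+=\pi+N(\omega-\pi)$, then
\[
V(\omega,\pi^+)-V(\omega,\pi)\le\tfrac34\chi\|\nabla_z\phi(\omega)\|^2-\tfrac14\gamma\lambda\|X-P^+\|^2-\gamma'\nu\|z-r^+\|^2 .
\]
\item[(ii)] If $d=(\nabla_XF,-\nabla_zF)(\omega;\pi)+e$, then
\[
V(\omega-d,\pi)-V(\omega,\pi)\le-\tfrac13\|d\|^2+6\|e\|\|d\| .
\]
\end{enumerate}
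\end{lemma}

\begin{proof}
Let $D=X-P$ and $G=\nabla_XF(\omega;\pi)=\nabla_X\phi(\omega)+\gamma D$. Since $F$ is $s$-strongly convex in $X$,
\[
\Phi(P)\ge F(P,z;\pi)\ge F(\omega;\pi)-\|G\|^2/(2s).
\]
Together with $\Phi\ge0$ and $\gamma\ge s$, this gives $V\ge0$.

\emph{(i)} The function $\Phi+\frac l2\|\cdot\|^2$ is a supremum of convex functions, hence convex. As $P^+=(1-\lambda)P+\lambda X$,
\[
\Phi(P^+)-\Phi(P)\le\lambda\big(\Phi(X)-\Phi(P)+\tfrac l2\|D\|^2\big).
\]
Bound $\Phi(X)$ from above by the PL inequality, and use
\[
\Phi(P)\ge\phi(P,z)\ge\phi(\omega)-\langle\nabla_X\phi(\omega),D\rangle-\tfrac l2\|D\|^2 .
\]
The result is
\[
\Phi(P^+)-\Phi(P)\le\lambda\Big(\frac{\|\nabla_z\phi(\omega)\|^2}{2b\mu}+\langle G,D\rangle-s\|D\|^2\Big).
\]
The update multiplies $X-P$ by $1-\lambda$ and $z-r$ by $1-\nu$, and it replaces $G$ by $G-\gamma\lambda D$. So the three terms of $V$ increase by at most, respectively,
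\begin{gather*}
\tfrac34\chi\|\nabla_z\phi(\omega)\|^2+\tfrac{3\gamma\lambda}{2s}\langle G,D\rangle-\tfrac32\gamma\lambda\|D\|^2,\\
\gamma\lambda\|D\|^2-\gamma'\nu(1-\tfrac\nu2)\|z-r\|^2,\\
-\tfrac{3\gamma\lambda}{2s}\langle G,D\rangle+\tfrac32\gamma\lambda^2\|D\|^2 .
\end{gather*}
The inner products cancel. The claim follows from $\frac12-\frac32\lambda\ge\frac14$ and $1-\frac\nu2\ge(1-\nu)^2$.

\emph{(ii)} Write $d=(U,W)$, $u=\|U\|$ and $w=\|W\|$. The function $F(\cdot;\pi)+\frac{\Lambda+\gamma'}2\|\cdot\|^2$ is convex, and $\Lambda+\gamma'\le\frac1{12}$. Hence
\begin{equation}\label{eq:F}
F(\omega;\pi)-F(\omega-d;\pi)\le u^2-w^2+\|e\|\|d\|+\tfrac1{24}\|d\|^2 .
\end{equation}
Let $J=\nabla_XF(\omega-d;\pi)-G$. By (N1), $\|J+\gamma U\|\le lu+sw/8$. Therefore
\[
\|U+J\|\le u-s(u-w/8),\qquad\|J\|\le\tfrac{25}8s\|d\| .
\]
Now use $G=U-e_X$, $s\le\frac18$ and $6uw\le u^2+9w^2$:
\begin{align*}
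\tfrac3{4s}\big(\|G+J\|^2-\|G\|^2\big)
&=\tfrac3{4s}\big(\|U+J\|^2-u^2-2\langle e_X,J\rangle\big)\\
&\le-\tfrac32u^2+\tfrac3{16}uw+\tfrac3{32}(u^2+w^2)+5\|e\|\|d\|\\
&\le-\tfrac{11}8u^2+\tfrac38w^2+5\|e\|\|d\| .
\end{align*}
Adding \eqref{eq:F} proves the claim.
\end{proof}

\section{Federated Lemma}
For a family $v=(v_t^{(k)})$ of random vectors, put $\tilde v=v-\bar v$ and
\[
\rms{v}^2=\frac1{TK}\sum_{t=0}^{T-1}\sum_{k=1}^K\E\|v_t^{(k)}\|^2 .
\]
Then $\rms{v}^2=\rms{\bar v}^2+\rms{\tilde v}^2$. All norms below are finite, by induction on $t$. Let $\theta_-$ and $\theta_+$ be the smallest and largest diagonal entries of $\Theta$. Both have order $\theta=\beta\eta^2$.

\begin{lemma}\label{lem:fed}
The error $e_t=\bar m_t-A(\bar\omega_t)$ satisfies $\rms{e}\le\frac1{20}\rms{\bar d}+R$, where
\[
R^2=O\Big(\frac{\varsigma^2}{\theta BKT}+\frac{\varsigma^2\theta}{K}+\varsigma^2\tau^4\Lambda^2\theta^2\Big).
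\]
\end{lemma}

\begin{proof}
\textbf{Step 1: disagreement between workers.} Suppose that $v_t=0$ when $\tau\mid t$, and $v_t=(I-C)v_{t-1}+\iota_t$ otherwise, where $C$ is diagonal with entries in $[0,1]$. Then $v_t=\sum_{j<(t\bmod\tau)}(I-C)^j\iota_{t-j}$. The triangle inequality in $j$, applied in each coordinate, gives
\begin{equation}\label{eq:filter}
\rms{v}\le\tau\rms{\iota},\qquad\text{and}\qquad\rms{v}\le\rms{C^{-1}\iota}\ \text{ if $C$ is invertible.}
\end{equation}
The deviations $\tilde\omega$, $\tilde\pi$ and $\tilde m$ vanish when $\tau\mid t$. At other times, writing $v=\Gamma(\tilde\omega-\tilde\pi)$ and dropping the worker index,
\begin{align*}
\tilde\omega_t&=\tilde\omega_{t-1}-\tilde d_{t-1},\\
v_t&=(I-N)(I-\Gamma)v_{t-1}-(I-N)\Gamma\tilde m_{t-1},\\
m_t&=(I-\Theta)m_{t-1}+\big(A_t(\omega_t)-A_t(\omega_{t-1})\big)\\
&\qquad+\Theta\big(A_t(\omega_{t-1})-A_t(\bar\omega_{t-1})\big)+\Theta A_t(\bar\omega_{t-1}).
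\end{align*}
By \eqref{eq:filter}, the first recursion gives $\rms{\tilde\omega}\le\tau\rms{\tilde d}$. The second has $C\succeq\Gamma$, so $\rms{v}\le\rms{\tilde m}$ and $\rms{\tilde d}\le2\rms{\tilde m}$. In the third, subtract the worker average and treat the three inputs separately, using the second bound of \eqref{eq:filter} for the middle one. By (N3) and (N4),
\[
\rms{\tilde m}\le\tau\Lambda\rms{d}+\Lambda\rms{\tilde\omega}+\tau\theta_+\varsigma\le\tau\Lambda\big(\rms{\bar d}+2\rms{\tilde d}\big)+\tau\theta_+\varsigma .
\]
Since $\tau\Lambda\le\frac1{16}$, we conclude that
\begin{equation}\label{eq:dis}
\rms{\tilde d}\le\tfrac83\tau\big(\Lambda\rms{\bar d}+\theta_+\varsigma\big).
\end{equation}

\textbf{Step 2: error of the mean.} Let $\varepsilon_t=\bar m_t-\frac1K\sum_kA^{(k)}(\omega_t^{(k)})$. By \eqref{eq:dis},
\begin{equation}\label{eq:bias}
\rms{e-\varepsilon}\le\Lambda\rms{\tilde\omega}\le\tau\Lambda\rms{\tilde d}\le\tfrac1{96}\rms{\bar d}+\tfrac83\tau^2\Lambda\theta_+\varsigma .
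\end{equation}
At every $t\ge1$, communication steps included,
\begin{equation}\label{eq:storm}
\varepsilon_t=(I-\Theta)\varepsilon_{t-1}+(I-\Theta)\bar\xi_t+\Theta\bar\xi'_t .
\end{equation}
Here $\xi_t^{(k)}$ and $\xi_t^{\prime(k)}$ are $A_t^{(k)}(\omega_t^{(k)})-A_t^{(k)}(\omega_{t-1}^{(k)})$ and $A_t^{(k)}(\omega_t^{(k)})$, each centered given the past. They are martingale differences, conditionally independent across workers.

Consider a coordinate in which $\Theta$ has entry $\vartheta$. By orthogonality, the recursion multiplies the squared norm of a martingale difference input by at most $1/(\vartheta(2-\vartheta))$. For $\varepsilon_0$, $\bar\xi'$ and $\bar\xi$, the resulting factors are at most $1/\vartheta$, $\vartheta$ and $1/(2\vartheta)$. The triangle inequality, (N3) and (N4) now give
\begin{equation}\label{eq:eps}
\rms{\varepsilon}\le\frac{\varsigma}{\sqrt{\theta_-BKT}}+\varsigma\sqrt{\frac{\theta_+}K}+c_*H,
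\end{equation}
where $H^2=\frac1{TK}\sum_{0<t<T}\sum_k\E\|\omega_t^{(k)}-\omega_{t-1}^{(k)}\|^2/n_t$.

The increment $\omega_t^{(k)}-\omega_{t-1}^{(k)}$ is $-d_{t-1}^{(k)}$ at a local step, and $-\bar d_{t-1}-\tilde\omega_{t-1}^{(k)}$ at a communication step. In the latter case $n_t=n$ and $\|\tilde\omega_{t-1}^{(k)}\|^2\le\tau\sum_{j=t-\tau}^{t-1}\|\tilde d_j^{(k)}\|^2$. Thus
\[
H^2\le\rms{\bar d}^2+(1+\tau/n)\rms{\tilde d}^2 .
\]
The condition on $n$ gives $(1+\tau/n)\tau^2\Lambda^2\le\frac2{256}$, so \eqref{eq:dis} yields $H\le\frac54\rms{\bar d}+\theta_+\varsigma/(4\Lambda)$. As $c_*\le\min\{\frac1{36},\Lambda/\sqrt{K\theta_-}\}$,
\[
c_*H\le\tfrac5{144}\rms{\bar d}+\theta_+\varsigma/\sqrt{K\theta_-}.
\]
Add \eqref{eq:bias} and \eqref{eq:eps}, and note that $\frac1{96}+\frac5{144}=\frac{13}{288}<\frac1{20}$.
\end{proof}

\section{Proof of Theorem~\ref{thm}}\label{app:proof}
Put $\bar\pi_{-1}=\omega_0$ and $V_t=V(\bar\omega_t,\bar\pi_{t-1})$. For all $t\ge0$,
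\begin{gather*}
\bar\pi_t=\bar\pi_{t-1}+N(\bar\omega_t-\bar\pi_{t-1}),\qquad\bar\omega_{t+1}=\bar\omega_t-\bar d_t,\\
\bar d_t=(\nabla_XF,-\nabla_zF)(\bar\omega_t;\bar\pi_t)+e_t .
\end{gather*}
So parts (i) and (ii) of Lemma~\ref{lem:smooth}, in that order, lead from $V_t$ to $V_{t+1}$. Moreover $V_T\ge0$, and $V_0\le2\Delta_0$ because $\gamma\le2s$ and $l\le s$. Sum over $t<T$, take expectations and apply Cauchy--Schwarz. With all gradients evaluated at $(\bar\omega_t;\bar\pi_t)$,
\[
\tfrac13\rms{\bar d}^2+\tfrac14\gamma\lambda\rms{\bar X-\bar P}^2+\gamma'\nu\rms{\bar z-\bar r}^2\le\frac{2\Delta_0}T+6\rms{e}\rms{\bar d}+\tfrac34\chi\rms{\nabla_z\phi}^2 .
\]
Lemma~\ref{lem:fed} gives
\[
6\rms{e}\rms{\bar d}\le\big(\tfrac13-\tfrac1{60}\big)\rms{\bar d}^2+540R^2,\qquad\rms{\nabla F}^2\le3\rms{\bar d}^2+2R^2,
\]
where $\nabla F$ is the gradient in $\omega$. Therefore
\begin{align*}
Q&:=\tfrac1{200}\rms{\nabla F}^2+\tfrac14\gamma\lambda\rms{\bar X-\bar P}^2+\gamma'\nu\rms{\bar z-\bar r}^2\\
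&\le\frac{2\Delta_0}T+541R^2+\tfrac34\chi\rms{\nabla_z\phi}^2 .
\end{align*}
Since $\nabla_z\phi=\nabla_zF+\gamma'(z-r)$ and $\nabla_X\phi=\nabla_XF-\gamma(X-P)$, Cauchy--Schwarz also gives
\[
\rms{\nabla_z\phi}^2\le(200+\gamma'/\nu)\,Q,\qquad\rms{\nabla_X\phi}^2\le(200+4\gamma/\lambda)\,Q .
\]
By (N2), $\frac34\chi\rms{\nabla_z\phi}^2\le0.96\,Q$. Hence $Q=O(\Delta_0/T+R^2)$, and by (N2) again,
\[
\rms{\nabla_X\phi}^2+\kappa\rms{\nabla_z\phi}^2=O\big(\kappa\Delta_0/T+\kappa R^2\big).
\]
To return to $f_\rho$ and the original coordinates, divide the two terms on the left by $a\rho^2$ and $b\rho^2$. Since $b\asymp a=\alpha_x\eta$, $\varsigma^2=O(a)$ and $\Lambda=O(a)$, this is \eqref{eq:main}.

\paragraph{The warm start.} We work in the original coordinates. By smoothness, $g(x_0,z_0)-g^*(x_0)\le L\epsilon_0^2/2$. Comparing $y_\rho$ with $z_*$ also gives $\Phi(X_0)\le\rho f(x_0,z_*)+L\epsilon_0^2/2$. Next, $\|\nabla_y\phi(\omega_0)\|\le L\epsilon_0$. It remains to bound $\nabla_x\phi(\omega_0)$.

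For a smooth $\mu$-PL function, the distance from a point to the set of minimizers is at most the gradient norm there divided by $\mu$ \cite[Theorem 2 and its proof]{karimi}. Since $\|\nabla_2g(x_0,y_\rho)\|\le\rho C_f$, the point $y_\rho$ lies within $\rho\kappa$ of a minimizer of $g(x_0,\cdot)$. Every such minimizer $y$ satisfies
\[
0\le g(x,y)-g^*(x)\le L_g^2\|x-x_0\|^2/(2\mu),
\]
so $\nabla_1g(x_0,y)=\nabla g^*(x_0)$ is the same for all of them. Hence
\[
\|\nabla_x\phi(\omega_0)\|\le\rho\|\nabla_1f(X_0)\|+L_g(2\epsilon_0+\rho\kappa),
\]
and $\Delta_0=O(\rho+\epsilon_0^2+\rho^2\kappa^2)$. \qed

\section{Proof of Proposition~\ref{prop:printed}}
Only Step 2 of Lemma~\ref{lem:fed} changes. The two evaluation points of each update now differ by $d_{t-1}^{(k)}$, so $H\le\rms{d}$ and the bound on $c_*H$ remains valid. At multiples of $\tau$, however, \eqref{eq:storm} receives the extra input
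\[
I_t=\frac1K\sum_k\big(A^{(k)}(\hat\omega_t^{(k)})-A^{(k)}(\bar\omega_t)\big).
\]
It vanishes if $\tau=1$ or $K=1$. In general $\hat\omega_t^{(k)}-\bar\omega_t=-\sum_{j=t-\tau}^{t-1}\tilde d_j^{(k)}$, so $\rms{I}^2\le\tau\Lambda^2\rms{\tilde d}^2$.

Since $\tau\theta_-\le1$, the weights $(1-\theta_-)^{t-j}$ sum to at most $2/(\tau\theta_-)$ over the multiples $j\le t$ of $\tau$. They sum to at most $1/\theta_-$ over $t\ge j$. By Cauchy--Schwarz and \eqref{eq:dis}, the extra input adds at most
\[
\frac{\sqrt2\Lambda}{\theta_-}\rms{\tilde d}\le0.004\rms{\bar d}+O(\tau\Lambda\varsigma)
\]
to $\rms{\varepsilon}$. As $\frac{13}{288}+0.004<\frac1{20}$, Lemma~\ref{lem:fed} holds with $O(\tau^2\Lambda^2\varsigma^2)$ added to $R^2$. Appendix~\ref{app:proof} then gives the claim. \qed

\end{document}
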